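\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\A}{\vec{A}}
\newcommand{\B}{\vec{B}}
\newcommand{\I}{\vec{I}}
\newcommand{\N}{\vec{N}}
\newcommand{\T}{\vec{T}}
\newcommand{\V}{\vec{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the sharp near-optimality bound\\
for the Lanczos method for Stieltjes functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

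\begin{abstract}
Suppose that $\A$ is Hermitian positive definite with condition number $\kappa$, and that $f(z)$ or $f(z)/z$ is a Stieltjes function.
Chen and Persson showed that, in the $\A^\alpha$-norm, the error of $m$ Lanczos steps for $f(\A)\vec{b}$ is at most $\frac12(\kappa^{E/2}+\kappa^{-E/2})$ times the smallest error attainable in the Krylov subspace, where $E=\max\{\alpha,1-\alpha\}$.
They also showed that this factor is best possible over all such $f$ and all $\vec{b}$ when $\A$ has more than $m$ distinct eigenvalues.
We give short, self-contained proofs of both facts.
The upper bound follows from the triangle inequality, because the errors for all the resolvents $1/(z+t)$, $t\ge0$, lie in one convex cone.
The worst-case vector $\vec{b}$ comes from a dimension count.
\end{abstract}

\section{Introduction}

Let $\A\in\C^{n\times n}$ be Hermitian positive definite, let $\vec{b}\in\C^n$, and let $f$ be a function on $(0,\infty)$.
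Vectors of the form $f(\A)\vec{b}$ are needed to solve linear systems, to sample Gaussian fields, and to solve fractional differential equations; the survey \cite{survey} describes these and other uses.
A standard way to approximate them is the Lanczos method for matrix functions (Lanczos-FA).
After $m$ steps it returns
\[
\vec{f}_m := \V f(\T)\V^*\vec{b},
\qquad
\T:=\V^*\A\V,
\]
where the columns of $\V$ are an orthonormal basis of the Krylov subspace
\[
\Kry_m:=\operatorname{span}\{\vec{b},\A\vec{b},\dots,\A^{m-1}\vec{b}\}.
\]
The result does not depend on the choice of basis.

The classical analysis compares the error with that of uniform polynomial approximation to $f$ on an interval containing the spectrum \cite{saad}.
It cannot see how the eigenvalues are arranged inside the interval.
A finer question is how $\vec{f}_m$ compares with the best vector in $\Kry_m$.

\subsection{Near-optimality of Lanczos-FA}

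For a norm $\|\cdot\|$, this comparison is measured by
\[
C(f,\A,\vec{b},m,\|\cdot\|):=\frac{\|f(\A)\vec{b}-\vec{f}_m\|}{\min_{\vec{x}\in\Kry_m}\|f(\A)\vec{b}-\vec{x}\|},
\]
with $0/0$ read as $1$.
For $f(z)=1/z$ the method is Conjugate Gradient, and the ratio is $1$ in the $\A$-norm.
Estimates of a related but weaker form are known for the exponential \cite{dgk} and for rational functions \cite{amsel}.

We call $f$ a \emph{Stieltjes function} if
\[
f(z)=\int_0^\infty\frac{\mathrm{d}\mu(t)}{z+t}
\]
for a positive measure $\mu$ on $[0,\infty)$ with $\int_0^\infty(1+t)^{-1}\dd\mu(t)<\infty$.
Let $\mathcal{S}$ consist of the functions $f$ for which $f(z)$ or $f(z)/z$ is Stieltjes.
Examples are $1/z$, $z^{\pm1/2}$ and $\log(1+z)$.
For $f\in\mathcal{S}$, Schweitzer \cite{schweitzer} bounded the Euclidean ratio by $1+\kappa(\A)^2$, where $\kappa(\A)$ is the condition number.
Chen and Persson \cite{cp} then found the sharp constant for each of the norms $\|\vec{x}\|_{\A^\alpha}:=(\vec{x}^*\A^\alpha\vec{x})^{1/2}$.

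\subsection{Results}

We reprove the two main theorems of \cite{cp} in full.
Throughout,
\[
\psi(R):=\tfrac12\big(R^{1/2}+R^{-1/2}\big),
\qquad
E:=\max\{\alpha,1-\alpha\}=\max\{|\alpha|,|1-\alpha|\}.
\]

\begin{theorem}[{\cite[Theorem 1]{cp}}]\label{thm:upper}
Let $\A\in\C^{n\times n}$ be Hermitian positive definite and let $f\in\mathcal{S}$.
Then, for all $\vec{b}\in\C^n$, $m\ge1$ and $\alpha\in\R$,
\[
C(f,\A,\vec{b},m,\|\cdot\|_{\A^\alpha})\le\psi\big(\kappa(\A)^E\big).
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{cp}}]\label{thm:lower}
Let $m\ge1$, $\alpha\in\R$ and $\eta\in(0,1]$.
If $\A$ is Hermitian positive definite with at least $m+1$ distinct eigenvalues, then some Stieltjes function $f$ and some $\vec{b}\ne\vec{0}$ satisfy
\[
C(f,\A,\vec{b},m,\|\cdot\|_{\A^\alpha})\ge(1-\eta)\,\psi\big(\kappa(\A)^E\big).
\]
\end{theorem}

The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}.
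They use only elementary linear algebra, and no result from the papers cited here is assumed.
The proof of Theorem~\ref{thm:upper} also gives a bound, under the same hypotheses, in any inner-product norm (Remark~\ref{rem:norms}).

\subsection{Comparison of the proofs}

Schweitzer applies the Woodbury identity to the tridiagonal matrix of a completed Lanczos run.
Chen and Persson express $\vec{f}_m$ through interpolation at the Ritz values.
Building on \cite{fgs_a}, they factor the interpolation error into an orthogonal polynomial and an auxiliary Stieltjes function.
They then bound the projection of the error onto $\Kry_m$, optimize a free constant in that bound, and control the oscillation of the auxiliary function.

Here only the resolvents $1/(z+t)$ are ever estimated.
A near-optimality bound for each resolvent would not be enough, because the errors of the best approximations might cancel when we integrate over $t$.
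We therefore replace the best error by a lower bound for it that is \emph{linear}, and is given by the same functional for every $t$.
The resulting inequality can be integrated.
This step is the new ingredient.
It removes the need for interpolation, orthogonal polynomials, the splitting of the error and the auxiliary function.

The two lemmas that feed into it are classical, and we include their proofs.
Lemma~\ref{lem:residual} is the collinearity of shifted Conjugate Gradient residuals.
It is the one-pole case of the error formulas in \cite{fgs_a,cp}, and its cofactor computation also appears in \cite{schweitzer}.
Frommer, G\"uttel and Schweitzer \cite{fgs_b} integrated bounds for the shifted systems to obtain convergence rates.
Lemma~\ref{lem:kantorovich} is a form of the Kantorovich inequality \cite{kantorovich,gr}, a close relative of the projection estimate in \cite{cp}.

For Theorem~\ref{thm:lower} we keep the hard instance of \cite{cp}: one resolvent, $m+1$ eigenvalues (as in \cite{greenbaum}), and weight concentrated on the two extreme ones.
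Chen and Persson construct $\vec{b}$ and evaluate both errors using divided differences.
We prescribe the residual and obtain $\vec{b}$ by counting dimensions, after which both errors can be read off.
A similar exchange of the starting vector and the residual occurs in the study of worst-case GMRES \cite{flt}.

\subsection{Notation}

For a Hermitian positive definite $\N$, we write $\|\vec{x}\|_{\N}=(\vec{x}^*\N\vec{x})^{1/2}$ and $\kappa(\N)=\lmax(\N)/\lmin(\N)$.
Without an argument, $\kappa$, $\lmin$ and $\lmax$ refer to $\A$.
Orthogonality is always Euclidean.
The case $\vec{b}=\vec{0}$ is trivial, and otherwise replacing $m$ by $\dim\Kry_m$ changes neither $\Kry_m$ nor $\vec{f}_m$.
So in Section~\ref{sec:upper} we assume $\dim\Kry_m=m$.

The matrix $\T$ is positive definite.
For $t\ge0$ we may therefore define
\[
\vec{e}_t:=(\A+t\I)^{-1}\vec{b}-\V(\T+t\I)^{-1}\V^*\vec{b},
\qquad
\B_t:=\A^{1-\alpha}+t\A^{-\alpha}.
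\]
Thus $\vec{e}_t$ is the Lanczos-FA error for $1/(z+t)$, and $(\A+t\I)\vec{e}_t$ is the corresponding residual.

\section{The upper bound}\label{sec:upper}

The first lemma shows that all the residuals point in one direction.
The second will confine the errors $\vec{e}_t$ to a convex cone determined by that direction.

\begin{lemma}\label{lem:residual}
There is a vector $\vec{r}\perp\Kry_m$ such that
\[
(\A+t\I)\vec{e}_t=\frac{\vec{r}}{\det(\T+t\I)}\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Obtain the columns $\vec{v}_j$ of $\V$ from $\vec{b},\A\vec{b},\dots,\A^{m-1}\vec{b}$ by Gram--Schmidt, so that $\A\vec{v}_j\in\operatorname{span}\{\vec{v}_1,\dots,\vec{v}_{j+1}\}$ for $j<m$.
Then $\T$ vanishes below its first subdiagonal, and $\A\V-\V\T=(\I-\V\V^*)\A\V$ vanishes except for its last column $\vec{q}$, which is orthogonal to $\Kry_m$.
With $\vec{y}:=(\T+t\I)^{-1}\V^*\vec{b}$,
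\[
(\A+t\I)\vec{e}_t=\vec{b}-\V(\T+t\I)\vec{y}-y_m\vec{q}=-y_m\vec{q}.
\]
Since $\V^*\vec{b}=(\|\vec{b}\|_2,0,\dots,0)^{\mathsf T}$, Cramer's rule gives $y_m=(-1)^{m+1}\|\vec{b}\|_2\,\Delta/\det(\T+t\I)$, where $\Delta$ is the determinant of $\T+t\I$ without its first row and last column.
That submatrix is triangular, so $\Delta=\prod_{j<m}T_{j+1,j}$ does not depend on $t$.
Take $\vec{r}=(-1)^m\|\vec{b}\|_2\,\Delta\,\vec{q}$.
\end{proof}

\begin{lemma}[Kantorovich]\label{lem:kantorovich}
If $\B$ is Hermitian positive definite and $\kappa(\B)\le R$, then $\|\vec{u}\|_2\|\B\vec{u}\|_2\le\psi(R)\,\vec{u}^*\B\vec{u}$ for all $\vec{u}$.
\end{lemma}

\begin{proof}
Scale $\B$ so that its spectrum lies in $[R^{-1/2},R^{1/2}]$.
On this interval $1+z^2\le2\psi(R)z$.
Hence $2\|\vec{u}\|_2\|\B\vec{u}\|_2\le\vec{u}^*(\I+\B^2)\vec{u}\le2\psi(R)\,\vec{u}^*\B\vec{u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
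Put $R:=\kappa^E$ and $\vec{e}:=f(\A)\vec{b}-\vec{f}_m$, and take $\vec{r}$ from Lemma~\ref{lem:residual}.

\emph{Step 1: One resolvent.}
Both $\A^{1-\alpha}$ and $\A^{-\alpha}$ have condition number at most $R$.
So does $\B_t$, because $\lmax(\cdot)$ is subadditive and $\lmin(\cdot)$ is superadditive.
Apply Lemma~\ref{lem:kantorovich} to $\B_t$ and $\vec{u}=\A^{\alpha/2}\vec{e}_t$.
By Lemma~\ref{lem:residual}, $\B_t\vec{u}=\A^{-\alpha/2}\vec{r}/\det(\T+t\I)$.
Cancelling the positive determinant leaves
\begin{equation}\label{eq:cone}
\|\vec{r}\|_{\A^{-\alpha}}\|\vec{e}_t\|_{\A^\alpha}\le\psi(R)\,\vec{r}^*\vec{e}_t
\qquad\text{for all }t\ge0.
\end{equation}

\emph{Step 2: Integration.}
If $f$ is Stieltjes with measure $\mu$, then $\vec{e}=\int\vec{e}_t\dd\mu(t)$.
If $f(z)/z$ is Stieltjes with measure $\mu$, then $\vec{e}=-\int t\,\vec{e}_t\dd\mu(t)$, since $z/(z+t)=1-t/(z+t)$ and Lanczos-FA is exact for constants.
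These integrals converge absolutely, because the integral for $f$ does so at each eigenvalue of $\A$ and of $\T$.
In both cases $\vec{e}=\pm\int\vec{e}_t\dd\varrho(t)$ with $\varrho$ a positive measure.
The triangle inequality and \eqref{eq:cone} give
\begin{equation}\label{eq:integrated}
\|\vec{r}\|_{\A^{-\alpha}}\|\vec{e}\|_{\A^\alpha}
\le\psi(R)\int\vec{r}^*\vec{e}_t\dd\varrho(t)
=\psi(R)\,|\vec{r}^*\vec{e}|.
\end{equation}

\emph{Step 3: Comparison with $\Kry_m$.}
For $\vec{x}\in\Kry_m$ we have $\vec{r}\perp\vec{f}_m-\vec{x}$, so by Cauchy--Schwarz,
\[
|\vec{r}^*\vec{e}|=|\vec{r}^*(f(\A)\vec{b}-\vec{x})|\le\|\vec{r}\|_{\A^{-\alpha}}\|f(\A)\vec{b}-\vec{x}\|_{\A^\alpha}.
\]
If $\vec{r}\ne\vec{0}$, insert this in \eqref{eq:integrated} and cancel $\|\vec{r}\|_{\A^{-\alpha}}$.
If $\vec{r}=\vec{0}$, then every $\vec{e}_t$ vanishes, and so does $\vec{e}$.
\end{proof}

\begin{remark}\label{rem:norms}
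Let $\N$ be any Hermitian positive definite matrix, not necessarily commuting with $\A$.
The same proof, with $\N$ in place of $\A^\alpha$ and $\B_t=\N^{-1/2}\A\N^{-1/2}+t\N^{-1}$, shows that for $f\in\mathcal{S}$,
\[
C(f,\A,\vec{b},m,\|\cdot\|_{\N})\le\psi\big(\max\{\kappa(\N),\,\kappa(\N^{-1/2}\A\N^{-1/2})\}\big).
\]
When $\N$ is a function of $\A$, the two lemmas also give the instance-dependent bound of \cite[Theorem 5]{cp}.
Indeed, $\vec{e}=\pm\vec{S}\vec{r}$ with $\vec{S}:=\int(\A+t\I)^{-1}\det(\T+t\I)^{-1}\dd\varrho(t)$.
If $\varrho\ne0$, Lemma~\ref{lem:kantorovich} with $\B=(\N\vec{S})^{-1}$ and $\vec{u}=\N^{1/2}\vec{e}$ yields \eqref{eq:integrated} for the $\N$-norm with $R=\kappa(\N\vec{S})$, and Step~3 is unchanged.
\end{remark}

\section{The lower bound}\label{sec:lower}

For a single resolvent, Step~2 loses nothing.
Step~3 loses nothing if $\Kry_m$ is a hyperplane in an invariant subspace.
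What remains is to steer the vector $\vec{u}$ of Step~1 towards equality in the Kantorovich inequality.

Choose orthonormal eigenvectors $\vec{w}_1,\dots,\vec{w}_{m+1}$ of $\A$ with distinct eigenvalues, where $\vec{w}_1$ belongs to $\lmin$ and $\vec{w}_{m+1}$ to $\lmax$.
Let $\W$ be their span.
Call a vector of $\W$ \emph{generic} if it is orthogonal to none of the $\vec{w}_i$.
Any generic vector can be made the residual.

\begin{lemma}\label{lem:prescribe}
For every $s\ge0$ and generic $\vec{p}\in\W$, there is a nonzero $\vec{b}\in\W$ with $\Kry_m=\W\cap\vec{p}^\perp$ and $(\A+s\I)\vec{e}_s=\vec{p}$.
\end{lemma}

\begin{proof}
As $\dim\W=m+1$, some nonzero $\vec{b}\in\W$ is orthogonal to $\vec{p},\A\vec{p},\dots,\A^{m-1}\vec{p}$.
Since $\A$ is Hermitian, this says that $\Kry_m\subseteq\W\cap\vec{p}^\perp$.
No eigenvector in $\W$ is orthogonal to $\vec{p}$, so $\Kry_m$ contains no eigenvector and is not $\A$-invariant.
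Therefore $\vec{b},\A\vec{b},\dots,\A^m\vec{b}$ are linearly independent.
It follows that $\Kry_m=\W\cap\vec{p}^\perp$ and that $\vec{b}\notin(\A+s\I)\Kry_m$.
The residual $(\A+s\I)\vec{e}_s$ is thus a nonzero vector of $\W$, and it is orthogonal to $\Kry_m$ by Lemma~\ref{lem:residual}.
So it is a nonzero multiple of $\vec{p}$, and we rescale $\vec{b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f(z)=1/(z+s)$ with $s\ge0$, and let $\vec{u}\in\W$ be generic.
Take $\vec{b}$ from Lemma~\ref{lem:prescribe} for the generic vector $\vec{p}=\A^{\alpha/2}\B_s\vec{u}$.
Then
\[
\A^{\alpha/2}\vec{e}_s=\vec{u},
\qquad
\A^{\alpha/2}\Kry_m=\W\cap(\B_s\vec{u})^\perp.
\]
In the $\A^\alpha$-norm, the Lanczos-FA error is therefore $\|\vec{u}\|_2$.
The best error is the Euclidean distance from $\vec{u}$ to the hyperplane $\W\cap(\B_s\vec{u})^\perp$ of $\W$, which is $\vec{u}^*\B_s\vec{u}/\|\B_s\vec{u}\|_2$.
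Hence
\begin{equation}\label{eq:ratio}
C(f,\A,\vec{b},m,\|\cdot\|_{\A^\alpha})=\frac{\|\vec{u}\|_2\|\B_s\vec{u}\|_2}{\vec{u}^*\B_s\vec{u}}.
\end{equation}
Let $\beta$ and $\beta'$ be the eigenvalues of $\B_s$ at $\vec{w}_1$ and $\vec{w}_{m+1}$.
Let $\vec{u}$ tend to $\vec{w}_1/\sqrt{\beta}+\vec{w}_{m+1}/\sqrt{\beta'}$ through generic vectors.
Then \eqref{eq:ratio} tends to
\[
\tfrac12\sqrt{(1/\beta+1/\beta')(\beta+\beta')}=\psi(\beta'/\beta),
\qquad\text{where}\qquad
\frac{\beta'}{\beta}=\kappa^{-\alpha}\,\frac{\lmax+s}{\lmin+s}.
\]
If $\alpha\le1/2$, then $s=0$ gives $\beta'/\beta=\kappa^E$.
If $\alpha>1/2$, then $\beta'/\beta\to\kappa^{-E}$ as $s\to\infty$, and $\psi(\kappa^{-E})=\psi(\kappa^E)$.
In either case, choosing first $s$ and then $\vec{u}$ brings \eqref{eq:ratio} arbitrarily close to $\psi(\kappa^E)$.
\end{proof}

\section*{AI statement}

This paper, including its proofs, was written by an AI system.

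\end{document}
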